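# The Worst-case Loss in Segmenting Matrix-valued Time Series via Sequential Orthogonal Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-valued time series can be segmented by transforming and grouping its columns, and then its rows. We ask how much this can miss when a segmentation into uncorrelated submatrices is known to exist. We consider $p\times q$ series with identity covariance that split exactly into $pq$ uncorrelated scalar series of the form $b^{\rm T}Y_ta$. We allow any number of sequential steps, chosen with full knowledge of the autocovariances. Each step rotates one block and cuts it along its rows or its columns. Let $d=\min(p,q)$, and require every final block to have at most $m$ rows or at most $m$ columns, where $m\le d$. We prove that the best such procedure keeps, in the worst case, a share $m\,d^{-1+o(1)}$ of the squared autocovariances. Cutting after one random rotation already achieves this order. The difficult series is a Gaussian MA(1) process built from nested affine planes, and the same upper bound holds for its forecastable variance. We also give an upper bound for tensor-valued series.

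## 1 Introduction

An unrestricted model for a $p\times q$ matrix-valued time series has about $p^2q^2$ parameters per lag. Their number can be reduced by a factor structure (Wang et al., 2019), by a bilinear autoregression (Chen et al., 2021), or by segmentation. The last approach transforms the series into small uncorrelated pieces and models them one at a time.

Chang et al. (2018) developed segmentation for vector series. Gao (2020) carried it over to matrices and tensors by standardizing, rotating and grouping one mode after another. Han et al. (2024) gave a related bilinear method with convergence rates, and Virta and Nordhausen (2017) treated uncorrelated latent entries. In all these matrix methods the uncorrelated submatrices form a grid. When no such grid exists, Gao (2020) suggests that the approximate segmentation may still help in forecasting.

Uncorrelated submatrices need not form a grid. The sequential idea reaches many other arrangements, since each column group can be given its own row transformation, each resulting block its own column transformation, and so on. This leads to the question of the present paper. *If a series does split into small uncorrelated submatrices, how much of its dynamic structure can sequential transformations be guaranteed to keep?*

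We determine the guarantee up to a factor $d^{o(1)}$, where $d=\min(p,q)$. Suppose that the series has identity covariance and splits exactly into $1\times1$ submatrices. Among orthogonal sequential segmentations whose blocks have shorter side at most $m$, the best keeps a share $m\,d^{-1+o(1)}$ of the squared autocovariances in the worst case. Thus unlimited adaptive steps may do little better than one random rotation. To keep a fixed share, they may have to leave a block with $d^{1-o(1)}$ rows and columns. All our statements concern population autocovariances, so a longer sample does not reduce this loss.

The closest earlier work is in quantum information. Bennett et al. (1999) found an orthonormal product basis in dimension $3\times3$ that cannot be measured by local operations and classical communication (LOCC). Sequential segmentations correspond to a subclass of LOCC protocols. Childs et al. (2013) proved that identifying a member of this basis by LOCC has error probability at least $1.9\times10^{-8}$. Their bounds for larger tilings tend to zero with the dimension. Aubrun and Lancien (2015) used random rotations to obtain a gap of order $\sqrt d$ between no communication and one-way communication, which corresponds here to a grid versus two adaptive steps. They asked whether the gap between LOCC and separable measurements is bounded. Our main estimate holds for every finite LOCC protocol. It gives a gap $d^{1/2-o(1)}$, realized by a product basis (Remark 2).

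Section 2 gives the setting and the construction. Section 3 states the results, and Section 4 treats tensors. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The operator ${\rm Vec}$ stacks rows, so that ${\rm Vec}(ba^{\rm T})=b\otimes a$. "Uncorrelated" means entry by entry, at all leads and lags.

## 2 Methodology

### 2.1 Setting

For a centred, weakly stationary matrix series $Z_t$, let $\Gamma_Z(k)={\rm Cov}\{{\rm Vec}(Z_{t+k}),{\rm Vec}(Z_t)\}$.

**Definition 1.** A $p\times q$ series $Y_t$ is *completely segmentable* if
$$Y_t=\sum_{i=1}^{pq}\xi_{i,t}\,b_ia_i^{\rm T},\tag{2.1}$$
where the $b_i\otimes a_i$ form an orthonormal basis, and the $\xi_{i,t}$ are mutually uncorrelated stationary series with mean zero and variance one.

Such a series has $\Gamma_Y(0)=I$. Each $\xi_{i,t}=b_i^{\rm T}Y_ta_i$ is a $1\times1$ submatrix of a bilinear transform of $Y_t$.

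**Definition 2.** Start with the single block $Y_t$. A *step* selects a current block and either multiplies it on the left by an orthogonal matrix and divides its rows into groups, or does the same on the right with its columns. A *sequential segmentation* is the collection of blocks left after finitely many steps. Its *width* is the maximum, over these blocks, of the length of the shorter side.

If $\Gamma_Y(0)=I$, every block also has identity covariance. The standardization steps of Gao (2020) then have no effect, and the population version of that method is a special case of Definition 2. We do not consider oblique cuts, which would make the two sides contemporaneously correlated.

Fix $1\le k_0\le\infty$ and put $\mathcal D(Z)=\sum_{k=1}^{k_0}\|\Gamma_Z(k)\|_F^2$. We assume $0<\mathcal D(Y)<\infty$. The *share* kept by a segmentation with blocks $Z^{(j)}$ is
$$\sum_j\mathcal D(Z^{(j)})\big/\mathcal D(Y).\tag{2.2}$$
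The decomposition (2.1) has share one.

The share also measures forecasting ability. Let $\mathcal G(Z)$ be the total variance explained by the best linear one-step forecast of $Z_t$ from its own past. Then $\mathcal G(Z)={\rm tr}(H\Sigma^{-1}H^{\rm T})$, where $H=(\Gamma_Z(1),\Gamma_Z(2),\ldots)$ and $\Sigma$ is the covariance operator of the past. Suppose that the eigenvalues of $\sum_k\Gamma_Y(k)e^{-{\rm i}k\omega}$ lie in $[\lambda_1,\lambda_2]$ for all $\omega$, with $\lambda_1>0$. For every block the spectrum of $\Sigma$ lies in the same interval. Hence, with $k_0=\infty$,
$$\mathcal D(Z)/\lambda_2\le\mathcal G(Z)\le\mathcal D(Z)/\lambda_1.\tag{2.3}$$

**Example 1.** Following Bennett et al. (1999), tile a $3\times3$ matrix as
$$\begin{pmatrix}1&1&2\\4&5&2\\4&3&3\end{pmatrix}.$$
Take as components the centre and the normalized sum and difference within each pair. Give them distinct lag-one autocorrelations. A row cut with projection $P$ loses nothing only if $P\otimes I$ commutes with $\Gamma_Y(1)$. Then $e_1,e_2,e_3,e_1+e_2,e_2+e_3$ are all eigenvectors of $P$, so $P$ is $0$ or $I$. The same holds for columns. Every nontrivial sequential segmentation therefore loses something.

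### 2.2 A construction from nested affine planes

We now make the loss nearly total. For large $d$, put
$$\ell=\lceil(\log d/\log\log d)^{1/3}\rceil,$$
and let $K$ be the largest power of two with $K^{\ell+3}\le d$. Set
$$s=K/2,\qquad D=sK,\qquad N_0=K^{\ell+3}\lfloor d/K^{\ell+3}\rfloor,\qquad N_j=N_0K^{-j}.$$
Then $d/2\le N_0\le d$ and $K^3\le N_\ell\le2^{\ell+3}K^3$.

In the affine plane $\mathbb F_K^2$, choose two disjoint sets of $s$ directions. Call the lines in these directions *row lines* and *column lines*, respectively. There are $D$ lines of each kind, and $s$ of each kind pass through every point. A row line and a column line meet in exactly one point. Kushilevitz et al. (1999) used finite planes in a similar way to build rectangle partitions in communication complexity.

A *tile* is a word $\beta$ of points, of length $|\beta|\le\ell$. We call $|\beta|$ its *level*, and write $\gamma\ge\beta$ if $\gamma$ extends $\beta$. The empty word is the *root*, and the words of length $\ell$ are the *leaves*. We attach to each tile orthogonal projections $U_\beta,V_\beta$ of rank $N_{|\beta|}$ on $\mathbb R^{N_0}$.

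**Step 1.** At the root, take $U_\beta=V_\beta=I$.

**Step 2.** If $|\beta|<\ell$, write $U_\beta=\sum_iE_{\beta,i}$ as a sum of $D$ mutually orthogonal projections of equal rank, indexed by the row lines. Call these the *cells* of $\beta$. For each point $z$, put $U_{\beta z}=\sum_{i\ni z}E_{\beta,i}$. Define $V_{\beta z}$ from $V_\beta$ in the same way, using the column lines.

**Step 3.** Give each leaf $\alpha$ a sign $\phi_\alpha$, and put $S=\sum_\alpha\phi_\alpha\,U_\alpha\otimes V_\alpha$.

The cells and signs will be chosen at random. The intersection property of the lines gives
$$\sum_zU_{\beta z}\otimes V_{\beta z}=U_\beta\otimes V_\beta.\tag{2.4}$$
The leaves therefore decompose the whole space into orthogonal product subspaces. In particular, $S$ has an orthonormal product basis of eigenvectors, with eigenvalues $\pm1$.

Informally, a procedure can isolate a tile in two ways. It can guess the tile from one side, and succeed with probability about $1/K$. Or it can cut along the cells, which reduces its overlap with the next level by a factor of about $K$. The proof shows that the losses multiply over the $\ell$ levels, however the steps are combined or interleaved.

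## 3 Theoretical properties

### 3.1 What can always be kept

The lower bound is a second-moment calculation of the kind used for random measurements by Matthews et al. (2009).

**Theorem 1.** *Let $Y_t$ be completely segmentable, with $d=\min(p,q)\ge2$.*

*(i) For $1\le m\le d$, there is a sequential segmentation of width at most $m$ and share at least $m/(2d)$. It uses a single step.*

*(ii) If $k_0<\infty$, there is a sequential segmentation into scalars with share at least $2/\{k_0(d+2)\}$.*

### 3.2 What can be lost

Write
$$\eta_d=\exp\{C(\log d)^{2/3}(\log\log d)^{1/3}\}=d^{o(1)},$$
where the absolute constant $C$ may differ between statements.

**Theorem 2.** *For all $p,q$ with $d=\min(p,q)\ge3$, there is a completely segmentable Gaussian MA(1) series $Y_t$ with $\mathcal G(Y)\ge d^2/20$ and the following property. For every $m$ and $k_0$, every sequential segmentation of width at most $m$ satisfies*
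$$\frac{\sum_j\mathcal D(Z^{(j)})}{\mathcal D(Y)}\le\eta_d\,\frac md,\qquad\frac{\sum_j\mathcal G(Z^{(j)})}{\mathcal G(Y)}\le\eta_d\,\frac md.$$

The two theorems give, for $1\le m\le d$,
$$\frac m{2d}\ \le\ \inf_{Y}\ \sup_{\text{width}\le m}\ \text{share}\ \le\ \eta_d\,\frac md,$$
where the infimum is over completely segmentable series. We do not know whether $\eta_d$ can be replaced by a constant. The upper bound is informative only for large $d$.

**Remark 1.** The missed structure can be found after vectorization. Perturb the lag-one autocorrelations of the components in Theorem 2 so that their squares are distinct. The square root of the numerator of (2.2) is 1-Lipschitz in $\Gamma_Y(1)$, for every segmentation. A small perturbation therefore at most doubles the bound on the share. The matrix $I+\Gamma_Y(1)\Gamma_Y(1)^{\rm T}$ of Chang et al. (2018) now has simple eigenvalues, and its eigenvectors are exactly the $b_i\otimes a_i$.

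### 3.3 A bound for all splitting trees

A *splitting tree* is a finite rooted tree whose vertices $u$ carry pairs $(P_u,Q_u)$ of positive semidefinite matrices, with $(I,I)$ at the root. At every internal vertex, the children keep one of its two matrices unchanged, and their other matrices add up to that of the parent.

A sequential segmentation gives a splitting tree of projections: the block $B^{\rm T}Y_tA$ corresponds to $(BB^{\rm T},AA^{\rm T})$. Theorem 2 follows from the next result, which places no limit on the depth of the tree.

**Proposition 1.** *For all sufficiently large $d$, the cells and signs in Section 2.2 can be chosen so that the following holds. Take any splitting tree of $N_0\times N_0$ matrices whose terminal vertices $v$ carry matrices of rank at most one. Then*
$$\sum_v\frac{[{\rm tr}\{S(P_v\otimes Q_v)\}]^2}{{\rm tr}(P_v\otimes Q_v)}\le\eta_d\,d,\tag{3.1}$$
*where terms with zero denominator are omitted.*

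**Remark 2.** A finite LOCC protocol gives a splitting tree of complex Hermitian matrices. Taking real parts preserves both traces in (3.1), since $U_\alpha$ and $V_\alpha$ are real and symmetric. Two further splits make the terminal matrices rank one, and cannot decrease $\sum_v|{\rm tr}\{S(P_v\otimes Q_v)\}|$. By the Cauchy–Schwarz inequality, this sum is at most $N_0(\eta_dd)^{1/2}$.

Now give two parties a uniformly chosen vector from the product eigenbasis of $S$. Measuring in that basis reveals its sign with certainty. By the bound just obtained, no finite LOCC protocol guesses the sign with probability above $1/2+d^{-1/2+o(1)}$.

## 4 Segmenting tensor-valued time series

Definitions 1 and 2 extend to tensors of order $r$. The basis vectors are now $r$-fold products, and a step rotates and cuts one mode of one block. This includes the population version of Algorithm 1 of Gao (2020). The losses from disjoint pairs of modes multiply.

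**Theorem 3.** *For $r\ge2$ and $d\ge3$, there is a completely segmentable Gaussian MA(1) series of order-$r$ tensors of size $d\times\cdots\times d$ for which every sequential segmentation into scalars has share at most $(\eta_d/d)^{\lfloor r/2\rfloor}$.*

We do not claim that this exponent is optimal for $r\ge3$.

## Appendix: Proofs

The letter $C$ denotes absolute constants, which need not be the same at each occurrence.

**Proof of Theorem 1.** Assume $p=d$. We use only that each $\Gamma_Y(k)$ is a linear combination of Kronecker products of symmetric matrices. In particular, the lag-$k$ covariance matrix $H$ between any two columns is symmetric.

Let $x_1,\ldots,x_p$ be a uniformly random orthonormal basis. Then
$$E(x_1^{\rm T}Hx_1)^2=\frac{2\|H\|_F^2+({\rm tr}\,H)^2}{p(p+2)}.$$
In this basis, the diagonal of $H$ carries an expected fraction at least $2/(p+2)\ge1/p$ of $\|H\|_F^2$. The remainder is spread equally over the off-diagonal positions. Diagonal blocks of sizes $m_1,m_2,\ldots$ therefore carry an expected fraction at least $\sum_im_i^2/p^2$. Take $\lfloor p/m\rfloor$ groups of size $m$ and at most one smaller group. Summing over column pairs and lags proves (i).

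Cutting into single rows keeps an expected share of at least $2/(p+2)$. Each resulting row has symmetric autocovariance matrices. Rotate it to diagonalize the one with the largest Frobenius norm among lags $1,\ldots,k_0$, and cut it into scalars. This proves (ii). □

Until the end of the proof of Proposition 1, $d$ exceeds an absolute constant. Put $L=\lceil20\log_2d\rceil$, and write $X\lesssim X'$ for $X\le K^CL^{C\ell^2}X'$. This factor is at most $\eta_d$. We have
$$N_\ell\lesssim1,\qquad K^{-\ell}\lesssim d^{-1},\qquad K\ge L^2,\qquad \ell\le L,\qquad(L+1)^{\ell+1}\le d.$$
There are at most $d^2$ tiles, and at most $d^2$ row cells on each level.

Let $\gamma\ge\beta$. For each $\delta$ with $\beta<\delta\le\gamma$, choose a subset $J_\delta$ of the $s$ cells that make up $U_\delta$, and let $\Pi_\delta$ be their sum. A *row route* from $\beta$ to $\gamma$ is such a choice. Its matrix and its weight are
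$$T=\Pi_\gamma\cdots\Pi_{\beta'}U_\beta,\qquad c(T)=\prod_{\beta<\delta\le\gamma}\frac{|J_\delta|}s,$$
where $\beta'$ is the child of $\beta$ on the way to $\gamma$. For $\gamma=\beta$, this means $T=U_\beta$ and $c(T)=1$. Column routes are defined likewise.

Put $\Lambda_0=1280$. A cell $E_{\gamma,i}$ is *heavy* for a vector $x$ in the range of $U_\gamma$ if $\|E_{\gamma,i}x\|^2>\Lambda_0\|x\|^2/D$.

**Lemma 1.** *The cells can be chosen so that the following statements hold, together with their column versions.*

*(i) Every route satisfies $\|T\|^2\le C^\ell K\,c(T)$.*

*(ii) Take any set of tiles on one level $j<\ell$. For each tile $\gamma$ in the set, let $T_\gamma$ be either a route ending at $\gamma$, or such a nonzero route divided by its norm. Then, for every $x$,*
$$\sum_\gamma\ \sum_{i:\ E_{\gamma,i}\text{ heavy for }T_\gamma x}\|E_{\gamma,i}T_\gamma x\|^2\le CL\|x\|^2.$$

**Proof.** Choose every decomposition in Step 2 uniformly at random, independently given the earlier levels.

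(i) Consider a uniformly random projection and a fixed projection in $\mathbb R^N$, both of rank at most $n$. Their product has squared norm at most $Cn/N$, except with probability $e^{-n}$. This follows by taking $1/4$-nets of the two unit spheres and using the tail bound $e^{-Nt^2/2}$ for a coordinate of a random unit vector.

Apply this inside the range of $U_\delta$, with $n={\rm rank}(\Pi_\delta)\ge K^3$ for nonempty $J_\delta$. It gives $\|U_{\delta z}\Pi_\delta\|^2\le C|J_\delta|/s$. There are at most $d^22^s$ cases, so all these bounds hold with probability tending to one. Multiply them along the route, and bound the squared norm of the last factor by $s\cdot|J_\gamma|/s$.

(ii) Condition on the cells of all levels below $j$. This fixes the matrix of every route ending on level $j$. The cells of level $j$ have rank $h=N_j/D\ge2K^2$.

Fix a set $\mathcal E$ of $t$ such cells, of which $t_\gamma$ belong to $\gamma$. Fix $T_\gamma$ for the tiles involved, and put
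$$M=I+D^{-1}\sum_\gamma t_\gamma T_\gamma^{\rm T}T_\gamma.$$
Realize the cells of $\gamma$ as images of fixed orthogonal subspaces under a uniformly random isometry $O_\gamma$. For each cell in $\mathcal E$, pick a vector in the unit ball of the corresponding fixed subspace. Let $\zeta_\gamma$ be the sum of the vectors picked for $\gamma$, so that $\|\zeta_\gamma\|^2\le t_\gamma$. Define
$$X=M^{-1/2}\sum_\gamma T_\gamma^{\rm T}O_\gamma\zeta_\gamma.$$

The vectors $O_\gamma\zeta_\gamma$ are independent and uniform on spheres. A standard Gaussian vector in dimension $N_j$ has expected length at least $\sqrt{N_j}/2$. Conditioning on directions therefore exhibits $X$ as a conditional expectation of a centred Gaussian vector with covariance at most
$$\Omega=\frac4{N_j}M^{-1/2}\Big(\sum_\gamma t_\gamma T_\gamma^{\rm T}T_\gamma\Big)M^{-1/2}.$$
Here $\|\Omega\|\le4/h$. Also ${\rm tr}\,\Omega\le4t$, since $\|T_\gamma\|_F^2\le N_j$. Jensen's inequality gives $E\exp(h\|X\|^2/16)\le e^{ht/2}$. Hence $\Pr(\|X\|^2>80t)\le e^{-9ht/2}$.

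Take a $1/2$-net of each of the $t$ balls. This gives at most $5^{ht}$ choices, and the supremum of $\|X\|$ is at most twice its maximum over them. The cells and the $T_\gamma$ can be chosen in at most $(2\ell d^22^{s\ell})^t\le e^{ht}$ ways. A union bound, also over $j$ and $t$, shows that $\sup\|X\|^2\le320t$ in all cases, with probability tending to one. Pairing $X$ with $M^{1/2}x$ yields
$$\Big(\sum_{(\gamma,i)\in\mathcal E}\|E_{\gamma,i}T_\gamma x\|\Big)^2\le320\,t\,\Big(\|x\|^2+\frac1D\sum_{(\gamma,i)\in\mathcal E}\|T_\gamma x\|^2\Big).$$

Let $\mathcal E$ be the set of heavy cells with $\|E_{\gamma,i}T_\gamma x\|^2\in(\lambda,2\lambda]$. Then $t\lambda\le320\|x\|^2+t\lambda/2$, so these cells contribute at most $1280\|x\|^2$. Sum over the dyadic intervals between $d^{-2}\|x\|^2$ and $\|x\|^2$. The remaining cells contribute at most $\|x\|^2$. □

Fix cells as in Lemma 1. A set of tiles *covers* a set $\mathcal A$ of leaves if every leaf in $\mathcal A$ extends one of them. Let $\nu(\mathcal A)$ be the minimum of $\sum_\gamma N_{|\gamma|}$ over all covers. Using the root shows that $\nu(\mathcal A)\le d$.

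**Lemma 2.** *Let $\|x\|=1$ and $\tau>0$. Suppose that every leaf in $\mathcal A$ is reached from the root by a route $T$ with $\|Tx\|^2\ge c(T)/\tau>0$. Then $\nu(\mathcal A)\lesssim\tau$.*

**Proof.** Put $g=(\tau N_\ell\Lambda_0^\ell)^{-1}$, so that $1/g\lesssim\tau$. If $N_0\le1/g$, use the root as the cover.

Otherwise, consider one of the routes. Let $T_j$ be its initial part ending on level $j$, and put
$$g_j=\|T_jx\|^2\big/\{c(T_j)N_j\Lambda_0^j\}.$$
Since $g_0<g\le g_\ell$, there is a $j$ with $g_j<g\le g_{j+1}$. Let $\gamma$ be the tile of the route on level $j$, and let $J$ be the set of its cells used next.

Some $i\in J$ has $\|E_{\gamma,i}T_jx\|^2\ge\|T_{j+1}x\|^2/|J|$. This cell is heavy for $T_jx$, because $g_{j+1}>g_j$. From $g_{j+1}\ge g$ and Lemma 1(i),
$$\frac{\|E_{\gamma,i}T_jx\|^2}{\|T_j\|^2}\ge\frac{g\,c(T_j)N_j}{D\|T_j\|^2}\ge\frac{gN_j}{C^\ell KD}.$$
The tiles $\gamma$ obtained in this way cover $\mathcal A$. Keep one route for each, and apply Lemma 1(ii) to the normalized routes on each level. This gives $\nu(\mathcal A)\le C^\ell\ell LKD/g\lesssim\tau$. □

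For unit vectors $x,y$, define
$$w_\alpha=\|U_\alpha x\|^2\|V_\alpha y\|^2,\qquad f(x,y)=(x\otimes y)^{\rm T}S(x\otimes y)=\sum_\alpha\phi_\alpha w_\alpha.$$
By (2.4), $\sum_\alpha w_\alpha=1$.

**Lemma 3.** *The signs can be chosen so that, for all unit $x,y$ and all partitions of the leaves into at most $L$ nonempty sets $\mathcal A_k$,*
$$f(x,y)^2\le CL^3\Big\{d^{-2}+\sum_k\nu(\mathcal A_k)\sum_{\alpha\in\mathcal A_k}w_\alpha^2\Big\}.$$

**Proof.** Let $\mathcal C,\mathcal C'$ be sets of tiles whose ranks add up, over both sets, to $N\ge1$. There are at most $e^{CNL}$ such pairs. Let $\mathcal B$ be the set of leaves covered by $\mathcal C$ but not by $\mathcal C'$.

The vector $(w_\alpha)_{\alpha\in\mathcal B}$ is determined by $U_\gamma x$ and $V_\gamma y$ for $\gamma\in\mathcal C$. These lie in unit balls of total dimension at most $2N$. Moving each by at most $\epsilon$ within its ball changes $w_\alpha$ by at most $4\epsilon$. The possible vectors $(w_\alpha)_{\alpha\in\mathcal B}$ therefore have a $d^{-4}$-net in the maximum norm, of size at most $e^{CNL}$.

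Choose independent uniform signs. Apply Hoeffding's inequality, and take a union bound over the nets, the pairs and $N$. With positive probability, in all cases,
$$\Big(\sum_{\alpha\in\mathcal B}\phi_\alpha w_\alpha\Big)^2\le CNL\Big(d^{-4}+\sum_{\alpha\in\mathcal B}w_\alpha^2\Big).\tag{A.1}$$

Order the $\mathcal A_k$ so that $\nu(\mathcal A_k)$ is nondecreasing, and take optimal covers $\mathcal C_k$. Let $\mathcal B_k$ be the set of leaves covered by $\mathcal C_k$ but by no earlier cover. The $\mathcal B_k$ partition the leaves, and (A.1) applies to $\mathcal B_k$ with $N\le L\nu(\mathcal A_k)$. A leaf in $\mathcal B_k$ belongs to some $\mathcal A_i$ with $i\ge k$, and then $\nu(\mathcal A_k)\le\nu(\mathcal A_i)$. The Cauchy–Schwarz inequality over $k$ finishes the proof. □

Only the next lemma uses the sequential structure. As in Bennett et al. (1999), we examine a protocol at the moment when one side has gained information. The processes involved are bi-martingales in the sense of Aumann and Hart (1986).

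**Lemma 4.** *Take a splitting tree as in Proposition 1. At its terminal vertices write $P_v\otimes Q_v=\omega_v\,x_vx_v^{\rm T}\otimes y_vy_v^{\rm T}$, with unit vectors $x_v,y_v$. For every terminal vertex $v$ and leaf $\alpha$, there is a list $\mathcal F(v,\alpha)$ of pairs $(T,T')$ of row and column routes from the root to $\alpha$ such that*
$$|\mathcal F(v,\alpha)|\lesssim1,\qquad\sum_{\mathcal F(v,\alpha)}T\otimes T'=U_\alpha\otimes V_\alpha,\tag{A.2}$$
$$\sum_v\omega_v\sum_\alpha\sum_{\mathcal F(v,\alpha)}c(T)\,\|Tx_v\|^2\,\|T'y_v\|^4\lesssim d.\tag{A.3}$$

**Proof.** Write $P[T]={\rm tr}(TPT^{\rm T})$. Put $\Lambda=40L^2$ and $\theta=\Lambda/K$.

*Step 1: phases.* A *phase* consists of the following data:

- a starting vertex $u_0$ and a tile $\beta$;
- fixed row and column routes $T_\beta,T'_\beta$ from the root to $\beta$;
- sets $J_\delta,J'_\delta$ for all $\delta>\beta$, which extend these routes to routes $T_\gamma,T'_\gamma$ for all $\gamma\ge\beta$;
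- numbers $\mu\ge P_{u_0}[T_\beta]$ and $\mu'\ge Q_{u_0}[T'_\beta]$.

The sets $J_\delta,J'_\delta$ will shrink along each branch below $u_0$. The *budget* of the phase is
$$\kappa=c(T_\beta)\,c(T'_\beta)\,K^{|\beta|}\mu\mu'.$$
For $u$ at or below $u_0$, put
$$\mu_u=\mu\frac{P_u[T_\beta]}{P_{u_0}[T_\beta]},\qquad\mu'_u=\mu'\frac{Q_u[T'_\beta]}{Q_{u_0}[T'_\beta]},\qquad\pi(u)=\frac{\mu_u\mu'_u}{\mu\mu'}.$$
Wherever $P_u[T_\beta]Q_u[T'_\beta]=0$, including at $u_0$, we leave the phase unchanged. Its terms at the terminal vertices below $u$ contribute zero to (A.3).

Only one matrix is split at each vertex, so $\pi(u)$ is the sum of $\pi$ over the children of $u$. Thus $\pi$ defines a random branch starting at $u_0$. Probabilities within a phase refer to this branch. For any fixed matrix $F$, the ratio $P_u[FT_\beta]/\mu_u$ is a martingale. Indeed, its product with $\pi(u)$ is proportional to $P_u[FT_\beta]Q_u[T'_\beta]$, which is also additive over children.

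Consider the two conditions
$$\text{(R)}\quad P_u[T_\gamma]\le\theta^{|\gamma|-|\beta|}\mu_u,\qquad\text{(C)}\quad Q_u[T'_\gamma]\le\theta^{|\gamma|-|\beta|}\mu'_u,$$
each required for all $\gamma\ge\beta$. Every phase will start with at least one of them satisfied. The initial phase starts at the root vertex and the root tile, with all sets full and $\mu=\mu'=N_0$. It satisfies both, and its budget is $N_0^2$.

*Step 2: running a phase.* At each vertex we restore both conditions. On arrival at least one of them holds, because only one matrix has changed. Suppose that (C) holds; the other case is symmetric.

Process the non-leaf tiles $\gamma\ge\beta$ in order of increasing level. The inequality in (R) always holds at $\beta$, and it will hold at $\gamma$ when $\gamma$ is reached. With $j=|\gamma|-|\beta|$, put
$$r_i=\frac{D\,P_u[E_{\gamma,i}T_\gamma]}{\theta^j\mu_u},\qquad\text{so that}\qquad\bar r:=\frac1D\sum_ir_i\le1.$$
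For a child $\delta$ of $\gamma$, the inequality in (R) says that $\sum_{i\in J_\delta}r_i\le\Lambda s$. If it fails, form the sets
$$G_k=\{i\in J_\delta:2^k<r_i\le2^{k+1}\},\qquad0\le k<L.$$
Delete from $J_\delta$ every $G_k$ for which
$$2^k|G_k|\ge8Ls.\tag{A.4}$$
Afterwards,
$$\sum_{i\in J_\delta}r_i\le s+16L^2s\le\Lambda s/2.\tag{A.5}$$

Each deleted set $G=G_k$ starts an *offspring* phase at the vertex $u$ and the tile $\delta$. Its fixed routes are $T_G=(\sum_{i\in G}E_{\gamma,i})T_\gamma$ and $T'_\delta$. It copies the current sets strictly below $\delta$. Its two numbers are $P_u[T_G]$ and $\theta^{j+1}\mu'_u$. It therefore starts with (C) satisfied, and it is run by the same rules.

For a leaf $\alpha\ge\delta$, the product $T_\alpha\otimes T'_\alpha$ before a deletion equals the product afterwards plus the product belonging to the offspring. Also, $P_u[T_G]\le2^{k+1}|G|\theta^j\mu_u/D$ and $c(T_G)\le c(T_\beta)|G|/s$. The budget of the offspring is therefore at most
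$$2\Lambda^\ell\,\kappa\,\pi(u)\,\frac{2^k|G|^2\theta^j}{sD}.\tag{A.6}$$

*Step 3: halting.* Along a branch, an *epoch* of $\gamma$ is a maximal run of vertices over which the route $T_\gamma$, after processing, is unchanged. From the start of an epoch, define the $r_i$ at all later vertices using this same route, even after the epoch ends. They are nonnegative martingales, and $\bar r\le1$ during the epoch. Let $H_k$ be the set of cells for which $r_i>2^k$ has occurred so far during the epoch.

Halt the phase at the first vertex whose processing would produce one of the following events, on the row side or the column side:

- (a) some $J_\delta$ has changed at more than $L$ vertices within one epoch of its parent;
- (b) $|H_k|>3LD2^{-k}$ for some tile, epoch and $k<L$.

The phase makes no deletions at or below that vertex. Offspring created earlier continue to run.

Fix an epoch. By (A.5) and the maximal inequality, after each change of $J_\delta$ the conditional probability of another change in this epoch is at most $1/2$. So (a) has probability at most $2^{-L}$ for this epoch and this $\delta$.

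For (b), put $h=D2^{-k}$. At most $h$ cells join $H_k$ at any one vertex. Given the branch up to any vertex of the epoch, the maximal inequality bounds the expected number joining later by $2^{-k}\sum_ir_i\le h$. Hence more than $2h$ join later with conditional probability at most $1/2$. Restart the count whenever this happens. Each completed count is at most $3h$, and initially $|H_k|\le h$. Event (b) thus requires $L$ completed counts, and has probability at most $2^{-L}$ for this epoch and this $k$.

Before halting, a tile $j$ levels below $\beta$ has at most $(L+1)^j$ epochs, by induction on $j$. Neither event can occur at the first vertex of the epoch concerned. A union bound gives
$$\Pr(\text{the phase halts})\le2d^2(L+1)^{\ell+1}2^{-L}\le d^{-1}.\tag{A.7}$$

*Step 4: the total budget.* For a set $H$ of row lines, let $n_z$ be the number passing through the point $z$. Each line has $K$ points, and two lines share at most one. Thus $\sum_zn_z=K|H|$ and $\sum_zn_z^2\le K|H|+|H|^2$. It follows that $\sum_z(n_z-|H|/K)^2\le K|H|$, and so
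$$\sum_{z:\ n_z\ge2|H|/K}n_z^2\le4K|H|.\tag{A.8}$$

Fix a branch, a tile $\gamma$, one of its epochs, and $k$. Let $H$ be the last value of $H_k$ in this epoch before halting. The sets $G_k$ deleted from a given child during the epoch are disjoint subsets of $H$. By (A.4) and the absence of (b), each has size at least $2|H|/K$. Summing over all children, (A.8) gives
$$\sum|G_k|^2\le4K|H|=8s|H|.\tag{A.9}$$

A deletion requires $2^k\ge8L\ge2\Lambda_0$, so consider only such $k$. The submartingale $(r_i-\Lambda_0\bar r)_+$ is at least $2^{k-1}$ when $i$ joins $H$. Let $v$ be the terminal vertex of the random branch. Optional stopping gives
$$E\,\frac{2^k|H|\theta^j}D\le2E\,\frac1{\mu_v}\sum_i\Big(P_v[E_{\gamma,i}T_\gamma]-\frac{\Lambda_0}DP_v[T_\gamma]\Big)_+.\tag{A.10}$$
Here the epoch is specified by its serial number, and $T_\gamma$ is its route. Both integrands are zero on branches where that epoch does not occur.

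Now fix the level, the serial number and $k$, and sum (A.10) over $\gamma$. On each branch, apply Lemma 1(ii) to the vector $T_\beta x_v$ and the parts of the routes from $\beta$ to $\gamma$. That lemma holds for all choices of routes simultaneously, so their dependence on the branch is harmless. Since $P_v[T_\beta]\le\mu_v$, the sum is at most $CL$.

Combine this with (A.6) and (A.9). Sum over levels, serial numbers, $k$ and the two sides. The offspring of a phase then have total budget at most $L^{C\ell}\kappa$. Every offspring has a strictly longer tile than its parent, so there are at most $\ell$ generations after the initial phase. Therefore
$$\sum_{\text{all phases}}\kappa\lesssim d^2.\tag{A.11}$$

*Step 5: the lists.* Let $\mathcal F(v,\alpha)$ contain one pair for each phase that starts on the branch to $v$ and has $\beta\le\alpha$. That pair is $(T_\alpha,T'_\alpha)$, as it stands in the phase after $v$ has been processed. The identity in (A.2) follows from Step 2.

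Along one branch, a phase has at most $2\ell L^2(L+1)^\ell$ offspring whose tiles lie on the way to $\alpha$. Since there are at most $\ell$ generations, $|\mathcal F(v,\alpha)|\le L^{C\ell^2}$.

It remains to bound the contribution of one phase to (A.3). We have $c(T_\alpha)\le c(T_\beta)$. By (2.4), applied level by level,
$$\omega_v\sum_{\alpha\ge\beta}\|T_\alpha x_v\|^2\|T'_\alpha y_v\|^2\le P_v[T_\beta]Q_v[T'_\beta]=\pi(v)\,P_{u_0}[T_\beta]\,Q_{u_0}[T'_\beta].$$
Always $\|T'_\alpha y_v\|^2\le\|T'_\beta\|^2$. If $\pi(v)>0$ and the phase has not halted, (C) also gives
$$\|T'_\alpha y_v\|^2\le\theta^{\ell-|\beta|}\,\frac{\mu'}{Q_{u_0}[T'_\beta]}\,\|T'_\beta\|^2.$$
By (A.7) and Lemma 1(i), the contribution of the phase is at most
$$c(T_\beta)\,\|T'_\beta\|^2\,\mu\mu'\,\big(\theta^{\ell-|\beta|}+d^{-1}\big)\lesssim\kappa/d.$$
Together with (A.11), this proves (A.3). □

**Proof of Proposition 1.** Choose the signs by Lemma 3. Fix a terminal vertex $v$, and write $x=x_v$, $y=y_v$. For each leaf $\alpha$, choose the pair $(T_\alpha,T'_\alpha)$ in $\mathcal F(v,\alpha)$ that maximizes $\|Tx\|\|T'y\|$. By (A.2) and the triangle inequality,
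$$w_\alpha\lesssim\|T_\alpha x\|^2\|T'_\alpha y\|^2.$$

Let $\mathcal A_0$ be the set of leaves with $\|T_\alpha x\|^2\le d^{-2}$. On this set $w_\alpha\lesssim d^{-2}$. Since $\sum_\alpha w_\alpha=1$, we get $\nu(\mathcal A_0)\sum_{\mathcal A_0}w_\alpha^2\lesssim d^{-1}$.

For the other leaves, $\tau_\alpha=c(T_\alpha)/\|T_\alpha x\|^2$ lies in $[d^{-1},d^2]$. Divide them into fewer than $L$ classes according to the dyadic interval containing $\tau_\alpha$. By Lemma 2, the class $\mathcal A$ of a leaf $\alpha$ has $\nu(\mathcal A)\lesssim\tau_\alpha$. Lemma 3 now gives
$$f(x,y)^2\lesssim d^{-1}+\sum_\alpha c(T_\alpha)\|T_\alpha x\|^2\|T'_\alpha y\|^4.$$
Multiply by $\omega_v$ and sum over $v$. Since $\sum_v\omega_v=N_0^2$, (A.3) yields $\sum_v\omega_vf(x_v,y_v)^2\lesssim d$. This is (3.1). □

**Proof of Theorem 2.** For bounded $d$, take $N_0=d$ and $S=I$ in the construction below, and enlarge the constant in $\eta_d$. Otherwise take $S$ from Proposition 1.

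Place $S$ on the upper left $N_0\times N_0$ corner of the matrix, and extend it by zero. Complete its product eigenbasis with the coordinate matrices outside the corner. Let $\varepsilon_{i,t}$ be independent standard normal variables. In (2.1), take
$$\xi_{i,t}=(2\varepsilon_{i,t}\pm\varepsilon_{i,t-1})/\sqrt5$$
for eigenvalue $\pm1$, and $\xi_{i,t}=\varepsilon_{i,t}$ for eigenvalue zero. Then $\Gamma_Y(1)=\frac25S$, all later autocovariances vanish, and $\mathcal G(Y)=N_0^2/5\ge d^2/20$.

First consider a sequential segmentation into scalars. Compress its projections to the first $N_0$ coordinates on each side. This gives a splitting tree as in Proposition 1, with ${\rm tr}(P_v\otimes Q_v)\le1$ at the terminal vertices. The share is therefore
$$N_0^{-2}\sum_v[{\rm tr}\{S(P_v\otimes Q_v)\}]^2\le4\eta_d/d.$$

Now consider a segmentation of width at most $m$. The lag-one autocovariance of each block is a linear combination of Kronecker products of symmetric matrices. The proof of Theorem 1(ii), with one lag, cuts each block sequentially into scalars and keeps at least a fraction $2/(m+2)$ of its $\mathcal D$. (A block with one row or column can be diagonalized without loss.) The original share is thus at most $2(m+2)\eta_d/d\le6m\eta_d/d$.

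Finally, (2.3) holds with $\lambda_1=1/5$ and $\lambda_2=9/5$. The ratio for $\mathcal G$ is therefore at most nine times the share. Enlarging the constant in $\eta_d$ gives both claims. □

**Proof of Theorem 3.** Let $S$ be the matrix from the preceding proof with $p=q=d$, and put $h=\lfloor r/2\rfloor$. Form $S^{\otimes h}$, with a further factor $I_d$ if $r$ is odd. This matrix has a product eigenbasis and eigenvalues in $\{0,\pm1\}$. Construct the series from it as before.

For projections $P,Q$, let $W(P,Q)$ be the supremum of $\sum\{(x\otimes y)^{\rm T}S(x\otimes y)\}^2$ over all sequential divisions of the block $(P,Q)$ into scalars $x\otimes y$. Cutting a block cannot increase the sum of $W$ over the current blocks. Theorem 2 gives $W(I,I)\le(\eta_d/d)\|S\|_F^2$.

To a tensor block with projections $P_1,\ldots,P_r$, assign the value $\prod_{i=1}^hW(P_{2i-1},P_{2i})$, multiplied by ${\rm rank}(P_r)$ if $r$ is odd. A step affects only one factor, so the total value never increases. For a scalar block, the value is $25/4$ times its squared lag-one autocorrelation. The share is therefore at most $\{W(I,I)/\|S\|_F^2\}^h\le(\eta_d/d)^h$. □
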